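\documentclass{article}
\usepackage{amsmath, amssymb}

\newcommand{\Dmn}{\operatorname{Dmn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Corr}{\operatorname{Corr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\begin{center}
{\bf\large The Exact Range of Local and Global Association Measures\\ for Categorical Data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how far the local-to-global association measures of Huang, Shi and Wang control their association matrix. Let $\theta^*$ be the largest association degree obtainable by weighting and merging the categories of the response. If $\theta^*=(2b-1+e^{-2b})/(2\sinh^2b)$, then the second eigenvalue of the association matrix is at most $(b/\sinh b)^2$. We construct tables showing that this cannot be improved for any $b>0$. More generally, we find the closure of the joint range of the maximal event-to-event, event-to-variable, variable-to-event and variable-to-variable correlations. The result strengthens the sharp inequality of Peyre between the first and the last of these. A Cheeger inequality for two-component Gibbs samplers, with the optimal constant $3/4$, follows.
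\end{abstract}

\section{INTRODUCTION}

The dependence in a contingency table can be read at three levels. One can compare an event with an event, an event with a whole variable, or one variable with the other. Huang, Shi and Wang (2011) call these levels local-to-local, local-to-global and global-to-global. The middle level is the relevant one when a particular group of outcomes, such as a group of credit grades, is to be predicted from all the available information. For this purpose they introduced an association matrix, an association vector and a family of weighted association degrees that contains the $\tau$ of Goodman and Kruskal (1954).

They showed that an association degree with positive weights determines the whole matrix when it equals $0$ or $1$ (their Theorem 3.3 and Remark 3.4), or when the response is binary (their Theorem 4.2). We ask how far these statements extend. Suppose that every association degree is at most $\theta^*$, however the categories of the response are weighted or merged. How far can the association matrix be from its value under independence? In operator norm, this distance is the square of the maximal correlation $\rho$.

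The corresponding question for the largest correlation $\phi$ between two events has a long history in the theory of mixing. Bradley (1983) proved that a small $\phi$ forces a small $\rho$. Bulinskii (1984) and Bradley and Bryc (1985) obtained the order $\phi(1-\log\phi)$, and Bradley, Bryc and Janson (1987) showed that such logarithmic factors are needed. When one variable is binary, the sharp bound is $\rho\le\phi\sqrt{1-\log\phi}$ (see Bradley and Bryc (1985) and the account in Bradley (2016)). The general case was settled by Peyre (2010, 2013), who proved that
\begin{equation}\label{peyre}
\rho\le\phi(1-\log\phi)
\end{equation}
and that no better function of $\phi$ exists. For matrices, related estimates that are sharp up to constant factors were given by Bollob\'as and Nikiforov (2004), Bilu and Linial (2006) and Lev (2015). Lev treats the middle level as well.

The best answer to our question that we can extract from this literature is $\rho^2\le\theta^*(1-\log\theta^*)$. It comes from applying (\ref{peyre}) to the response and its proportional prediction. We find the exact answer. Near independence it is asymptotically half of that bound, and near the other extreme its distance from $1$ is larger by a factor of $3/2$.

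This is one consequence of our main theorem, which gives a complete system of inequalities among the three levels. Every table satisfies the system, and every solution of the system is a limit of tables. Inequality (\ref{peyre}) is a special case, and it is strictly improved unless both local-to-global coefficients are as large as $\phi$ allows. Like Peyre, we decompose scores into indicators of their level sets, and we look for extremal examples among scale-invariant distributions of rare events. The new step is to index the level sets by expectiles. This turns the variance into a translation-invariant $L^2$ norm, and the bound then reduces to a trigonometric inequality.

Section 2 defines the coefficients and Section 3 describes their joint range. Section 4 derives the bounds for the association matrix, including the best constant for a given marginal distribution. Section 5 contains the extremal construction and other examples, and Section 6 concludes. The proofs are collected in the Appendix.

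\section{Local and Global Association Coefficients}

Throughout, $X$ and $Y$ are nonconstant variables with finite domains $\Dmn(X)$ and $\Dmn(Y)$, and every category has positive probability. We call their joint distribution a {\it table}. The association matrix $\gamma(Y|X)$, the components of the association vector, and the association degree for a probability vector $\boldsymbol\alpha$ of weights are
\begin{gather*}
\gamma^{st}(Y|X)=\frac{E[p(Y=s|X)\,p(Y=t|X)]}{p(Y=s)},\\
\theta^{Y=s|X}=\frac{\gamma^{ss}(Y|X)-p(Y=s)}{1-p(Y=s)},\qquad
\tau_{\boldsymbol\alpha}^{Y|X}=\sum_s\alpha_s\,\theta^{Y=s|X}.
\end{gather*}
If a nonempty proper subset $J$ of $\Dmn(Y)$ is merged into one category, the component for that category is
\[
\theta^{Y\in J|X}=\frac{\Var\,p(Y\in J|X)}{p(Y\in J)\,p(Y\notin J)}.
\]

\begin{definition}
Consider the maximum of $|\Corr(g(X),f(Y))|$ over nonconstant real functions $g$ and $f$. We denote it by
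\begin{enumerate}
\item[\rm(1)] $\phi$, when $g$ and $f$ are both required to be indicators;
\item[\rm(2)] $\eta_X$, when only $g$ is required to be an indicator;
\item[\rm(3)] $\eta_Y$, when only $f$ is required to be an indicator;
\item[\rm(4)] $\rho$, when there is no restriction.
\end{enumerate}
We write $\theta^*=\eta_Y^2$.
\end{definition}

\begin{remark}\label{meaning}
These coefficients have the following interpretations.
\begin{enumerate}
\item[\rm(1)] For a given $f$, the best $g$ is $E[f(Y)|X]$. Hence $\theta^*=\max_J\theta^{Y\in J|X}$. This is the largest value of $\tau_{\boldsymbol\alpha}^{\tilde Y|X}$ over all weights $\boldsymbol\alpha$ and all nonconstant functions $\tilde Y$ of $Y$. If $X$ is also merged into two categories, the largest value is $\phi^2$.
\item[\rm(2)] The matrix $\gamma(Y|X)$ sends $f$ to $E[E[f(Y)|X]\,|\,Y]$. It is therefore self-adjoint and positive semidefinite in $L^2$ of the distribution of $Y$, and its second eigenvalue is $\rho^2$. Equivalently, $\rho^2$ is its distance in operator norm from the matrix whose rows all equal the distribution of $Y$.
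\item[\rm(3)] Let $Y'$ be the proportional prediction of $Y$, so that $Y$ and $Y'$ are independent and identically distributed given $X$. The coefficients $\phi$ and $\rho$ of the pair $(Y,Y')$ equal the coefficients $\theta^*$ and $\rho^2$ of the pair $(X,Y)$.
\end{enumerate}
\end{remark}

\begin{example}
Merging is necessary if $\rho$ is to be controlled regardless of the number of categories. Let $Y$ be uniform on $\{1,\dots,2n\}$ and let $X$ be its parity. Then $\tau_{\boldsymbol\alpha}^{Y|X}=1/(2n-1)$ for every $\boldsymbol\alpha$, while $\rho=1$.
\end{example}

\section{Joint Range of the Four Coefficients}

We first define the function that bounds $\rho$.

\begin{definition}
For $a,b,x,y\ge0$, let
\begin{align*}
W(a,b)&=a(1-e^{-b})^2+b-\tfrac12(1-e^{-2b}),\\
\Phi(x,y)&=\inf_{a,b\ge0}\Big\{e^{-a-b}+ae^{-b}\,x+\sqrt{W(a,b)}\;y\Big\}.
\end{align*}
\end{definition}

\begin{theorem}\label{main}
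The closure of the set of quadruples $(\phi,\eta_X,\eta_Y,\rho)$ of all tables consists exactly of the points of $[0,1]^4$ such that, for both $\eta=\eta_X$ and $\eta=\eta_Y$,
\begin{align}
\phi&\le\eta\le\phi\sqrt{1-\log\phi},\label{first}\\
\eta&\le\rho\le\Phi(\phi,\eta).\label{second}
\end{align}
The right side of {\rm(\ref{first})} is read as $0$ when $\phi=0$.
\end{theorem}

The two lower bounds are immediate, and the upper bound in (\ref{first}) is the known inequality for a binary variable. The new assertions are the upper bound in (\ref{second}) and the absence of any further constraint.

The infimum can be evaluated in parametric form. For $a\ge0$ and $b>0$, put $c=e^{-a}/\sinh b$ and
\begin{equation}\label{param}
\begin{gathered}
\phi_{ab}=c(1-e^{-b})=\frac{2e^{-a}}{1+e^b},\qquad
\eta_{ab}=c\sqrt{W(a,b)},\\
\rho_{ab}=c\big(a(1-e^{-b})+b\big).
\end{gathered}
\end{equation}

\begin{theorem}\label{evaluate}
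Let $0<x<1$ and $0<y<x\sqrt{1-\log x}$. There are $a\ge0$ and $b>0$ such that $\eta_{ab}=y$ and $\phi_{ab}\le x$, with $\phi_{ab}=x$ if $a>0$. For any such pair, $\Phi(x,y)=\rho_{ab}$.
\end{theorem}

\begin{remark}
We note two consequences of Theorem \ref{main}.
\begin{enumerate}
\item[\rm(1)] The choice $a=-\log\phi$, $b=0$ in the infimum gives {\rm(\ref{peyre})}. At this point the right derivative in $b$ is $\sqrt{1+a}\,(\eta-\phi\sqrt{1+a})$. Hence {\rm(\ref{second})} is strictly stronger than {\rm(\ref{peyre})} whenever $\eta<\phi\sqrt{1-\log\phi}$.
\item[\rm(2)] The region is compact and convex. The theorem also holds for arbitrary pairs of $\sigma$-fields, with suprema in place of maxima, because the four coefficients are increasing limits of their values on finite subfields.
\end{enumerate}
\end{remark}

\section{Sharp Bounds for the Association Matrix}

We now compare $\theta^*$ with the second eigenvalue $\rho^2$ of $\gamma(Y|X)$.

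\subsection{Arbitrary Marginal Distribution}

The function
\[
\vartheta(b)=\frac{2b-1+e^{-2b}}{2\sinh^2b}=1-\frac{d}{db}(b\coth b)
\]
decreases strictly from $1$ to $0$ on $(0,\infty)$, because $b\coth b$ is strictly convex.

\begin{corollary}\label{curve}
If $\theta^*=\vartheta(b)$, then
\[
\rho^2\le\Big(\frac{b}{\sinh b}\Big)^2.
\]
For every $b>0$ there is a sequence of tables along which $\theta^*\to\vartheta(b)$ and $\rho\to b/\sinh b$. As $\theta^*\to0$, the bound is $(\frac12+o(1))\,\theta^*\log(1/\theta^*)$.
\end{corollary}

The association matrix is also the transition matrix of the $Y$-chain of the two-component Gibbs sampler, whose spectral gap is $1-\rho^2$ (see Liu, Wong and Kong (1994)). The conductance of this chain, in the normalization of Lawler and Sokal (1988), is
\[
h=\min_J\frac{p(Y\in J,\,Y'\notin J)}{p(Y\in J)\,p(Y\notin J)}=1-\theta^*.
\]
Their Cheeger inequality gives $1-\rho^2\ge h^2/8$. Inequality (\ref{peyre}) with Remark \ref{meaning}(3) gives $1-\rho^2\ge h^2/2$.

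\begin{corollary}\label{cheeger}
Every association matrix satisfies $1-\rho^2\ge\frac34h^2$, and $\frac34$ cannot be replaced by a larger constant.
\end{corollary}

\subsection{Given Marginal Distribution}

By Corollary \ref{curve}, the ratio $\rho^2/\theta^*$ is unbounded. Once the distribution of $Y$ is fixed, its maximum can be found exactly.

\begin{definition}
Order the $n$ categories of $Y$, and let $F_i$ be the total probability of the first $i$ of them. Put $t_i=\frac12\log(F_i/(1-F_i))$ for $0<i<n$, and
\[
m=1+\sum_{i=1}^{n-2}\tanh\frac{t_{i+1}-t_i}{2}.
\]
We denote by $C(Y)$ the maximum of $m$ over all orderings.
\end{definition}

The number $m$ is the magnitude of the set $\{t_1,\dots,t_{n-1}\}$ in the sense of Leinster and Willerton (2013).

\begin{theorem}\label{marginal}
Every table satisfies $\rho^2\le C(Y)\,\theta^*$. For every distribution of $Y$, equality holds for some binary $X$ with $\theta^*>0$.
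\end{theorem}

If $p_{\min}$ is the smallest probability of a category of $Y$, then $\tanh x\le\min\{1,x\}$ gives
\[
C(Y)\le\min\Big\{n-1,\;1+\tfrac12\log\frac{1-p_{\min}}{p_{\min}}\Big\}.
\]
A large ratio thus requires many categories, some of which are very rare.

\section{EXAMPLES}

\begin{example}\label{extremal}
The tables that approach the upper bound in {\rm(\ref{second})} come from the following density on $(0,\infty)^2$. For $a\ge0$, $b>0$ and $c=e^{-a}/\sinh b$, let
\begin{equation}\label{kernel}
N_{ab}(x,y)=\frac{c\;\omega\big(\frac12\log(x/y)\big)}{4\sqrt{xy}},\qquad
\omega(r)=\begin{cases}1-e^{-b},&|r|\le a,\\ 1,&a<|r|\le a+b,\\ 0,&|r|>a+b.\end{cases}
\end{equation}
Both marginals are Lebesgue measure. To obtain a table, choose finitely many cells on each axis as categories, add one very heavy category to each variable, and normalize. The details are in the proof of Theorem \ref{main}.
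\end{example}

\begin{example}
The following values compare Corollary \ref{curve} with the earlier bound on $\rho^2$.
\begin{center}\rm
\begin{tabular}{|l|ccccc|}\hline
$b$ & 0.5 & 1 & 2 & 3 & 5\\\hline
$\theta^*$ & .677 & .411 & .115 & .0249 & .00082\\
exact bound $(b/\sinh b)^2$ & .921 & .724 & .304 & .0897 & .00454\\
earlier bound $\theta^*(1-\log\theta^*)$ & .941 & .776 & .363 & .1169 & .00663\\\hline
\end{tabular}
\end{center}
The joint range is not determined by the pairwise bounds. For $a=b=1$ we have $\phi_{ab}\approx.198$ and $\eta_{ab}\approx.308$. At these values, {\rm(\ref{peyre})} bounds $\rho$ by about $.518$ and Corollary \ref{curve} bounds it by about $.513$, whereas the exact limit is $\rho_{ab}\approx.511$.
\end{example}

\begin{example}\label{lev}
For a nonzero matrix $M$, Lev (2015) defines $\|M\|_\Delta$ as the maximum of $\|M\xi\|/\|\xi\|$ over nonzero $0$--$1$ vectors $\xi$. With $H=\sqrt{\|M\|_1\|M\|_\infty}/\|M\|$, he proves that $\|M\|_\Delta^2\ge\|M\|^2/(128(\log H+2))$ for all complex matrices. If $M$ is nonnegative and $H=\sinh b/b$, Corollary \ref{curve} gives
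\[
\|M\|_\Delta^2\ge\frac{2b-1+e^{-2b}}{2b^2}\,\|M\|^2.
\]
The factor on the right is $(1+o(1))/\log H$ as $H\to\infty$.
\end{example}

\section{CONCLUDING REMARKS}

An association degree with positive weights determines the association matrix when it is $0$ or $1$. Between these values, Corollary \ref{curve} is the best bound on the second eigenvalue that the largest association degree can give. Theorem \ref{main} shows exactly what is gained by also knowing the local-to-local coefficient and the association in the reverse direction.

We have described the closure of the range over tables of all sizes. We have not determined which boundary points are attained by finite tables, or the joint range when the numbers of categories are prescribed.

\section*{APPENDIX}

For parameters $a,b\ge0$ we write $\ell=a+b$, $\beta=e^{-b}$, $q=1-\beta$ and $W=W(a,b)$. The function $\omega$ of (\ref{kernel}) satisfies
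\begin{equation}\label{split}
1=1\{|r|>\ell\}+\beta\,1\{|r|\le a\}+\omega(r).
\end{equation}
For $b>0$ we have $e^{-\ell}=c(1-\beta^2)/2$. Substitution in (\ref{param}) then gives
\begin{equation}\label{tangent}
\rho_{ab}=e^{-\ell}+a\beta\,\phi_{ab}+\sqrt W\,\eta_{ab}.
\end{equation}

\medskip\noindent
{\bf Proof of Theorem \ref{evaluate}}:

(1). For $b>0$ take $a=\max\{0,\log(2/(x(1+e^b)))\}$. Then $\phi_{ab}\le x$, with equality if $a>0$. Along this path, $\eta_{ab}^2=\phi_{ab}^2W/q^2$ is continuous in $b$. As $b\to0$ we have $a\to-\log x$ and $W/q^2-a\to1$, so $\eta_{ab}^2\to x^2(1-\log x)$. For large $b$ we have $a=0$, and $\eta_{ab}\to0$ as $b\to\infty$. Hence $\eta_{ab}=y$ for some $b$.

(2). For any $a\ge0$ and $b>0$, direct integration gives
\begin{equation}\label{mass}
\frac c2\int\omega(r)e^{\pm r}dr=c(\sinh\ell-\beta\sinh a)=1,\qquad \frac c2\int\omega(r)\,dr=\rho_{ab},
\end{equation}
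and
\begin{equation}\label{profile}
k(r):=\frac c2\int\omega(r')e^{-|r-r'|}dr'=
\begin{cases}
cq,&|r|\le a,\\
c\big(1-\beta\cosh(|r|-a)\big),&a\le|r|\le\ell,\\
e^{-|r|},&|r|\ge\ell.
\end{cases}
\end{equation}
Thus $k$ is nonincreasing in $|r|$, and $k\le\phi_{ab}$. By (\ref{mass}), we also have $k(r)\le e^{-|r|}$ and $\frac12\int k=\rho_{ab}$. The bilinear form
\[
\langle w_1,w_2\rangle=\frac14\iint w_1(r)w_2(r')e^{-|r-r'|}\,dr\,dr'
\]
is positive semidefinite, since $e^{-|r|}$ has a positive Fourier transform. By (\ref{profile}),
\begin{equation}\label{energy}
\langle\omega,\omega\rangle=\frac1{2c}\int\omega k=aq^2+b-\beta\sinh b=W.
\end{equation}
The identity $\langle\omega,\omega\rangle=W$ also holds for $b=0$, when both sides vanish.

(3). Let $(a,b)$ be as in the statement. By (\ref{tangent}), $\Phi(x,y)\le\rho_{ab}$. Conversely, take any $a',b'\ge0$, and let $\omega'$ be the corresponding function. Multiply (\ref{split}) for $(a',b')$ by $k/2$ and integrate. This gives
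\begin{align*}
\rho_{ab}&\le e^{-a'-b'}+a'e^{-b'}\phi_{ab}+c\langle\omega',\omega\rangle\\
&\le e^{-a'-b'}+a'e^{-b'}x+\sqrt{W(a',b')}\;y,
\end{align*}
by (\ref{energy}) and the Cauchy--Schwarz inequality. Hence $\rho_{ab}\le\Phi(x,y)$. $\square$

\medskip\noindent
{\bf Proof of Theorem \ref{main}, necessity}:

The region is closed, since (\ref{second}) is a family of linear inequalities. It therefore suffices to show that every table lies in it. The lower bounds are clear. If $\phi=0$, the variables are independent and all four coefficients vanish. We assume that $\phi>0$, and by symmetry we consider only $\eta=\eta_Y$.

(1). {\it The upper bound in {\rm(\ref{first})}.} We prove this known inequality for completeness, by an argument of the kind used for Theorem 2.1.3 of Peyre (2010). Let $e_J$ be the standardized indicator of an event $\{Y\in J\}$ of probability $u$. Let $g=E[e_J|X]$, so that $\Var g=\theta^{Y\in J|X}$. Write $t(v)=\frac12\log(v/(1-v))$.

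The indicators of two events of probabilities $u$ and $v$ have covariance at most $\min\{u(1-v),v(1-u)\}$. Hence the indicator of an $X$-event of probability $v$ has covariance with $e_J$ at most
\[
K(v)=\sqrt{v(1-v)}\;\chi(t(v)),\qquad \chi(t)=\min\{\phi,e^{-|t-t(u)|}\}.
\]
The function $K$ is Lipschitz and vanishes at $0$ and $1$. If $g^*$ is the decreasing rearrangement of $g$ on $(0,1)$, then
\[
\Var g=\Cov(g,e_J)\le\int K(p(g>z))\,dz=\int_0^1g^*K'\,dv.
\]
So $\Var g\le\int_0^1K'^2dv$. Changing the variable to $t$ and integrating by parts,
\[
\int_0^1K'^2dv=\frac12\int(\chi'-\chi\tanh t)^2dt=\frac12\int(\chi^2+\chi'^2)\,dt=\phi^2(1-\log\phi).
\]

(2). {\it Reduction.} Mix the table with the product of its marginals, with weights $\lambda$ and $1-\lambda$, where $0<\lambda<1$. All four coefficients are multiplied by $\lambda$, and the upper bound in (\ref{first}) becomes strict. If (\ref{second}) holds for these mixtures, then $\lambda\rho\le\Phi(\lambda\phi,\lambda\eta_Y)\le\Phi(\phi,\eta_Y)$, and we can let $\lambda\to1$.

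By Theorem \ref{evaluate}, we may thus assume that there are $a\ge0$ and $b>0$ with $\eta_Y=\eta_{ab}$, and with $\phi=\phi_{ab}$ if $a>0$. We must prove that $\rho\le\rho_{ab}$.

(3). {\it Coordinates for a score.} Let $g$ be a nonconstant random variable with finitely many values and mean zero. For $\min g<z<\max g$, put
\[
A(z)=E(z-g)_+,\qquad B(z)=E(g-z)_+,\qquad F(z)=p(g\le z).
\]
The functions $A$ and $B$ are positive and piecewise linear, with slopes $F>0$ and $-(1-F)<0$. Hence $z\mapsto\frac12\log(A/B)$ is an increasing bijection onto $\mathbb R$. Its inverse $z(t)$ is continuous and piecewise $C^1$, and its values are the expectiles of $g$ (Newey and Powell (1987)).

Define $R(t)$ by $A(z(t))=e^tR(t)$ and $B(z(t))=e^{-t}R(t)$. Differentiating, with $F=F(z(t))$, we obtain
\begin{equation}\label{coords}
\begin{gathered}
Fz'=e^t(R+R'),\qquad(1-F)z'=e^{-t}(R-R'),\\
\sqrt{F(1-F)}\;z'=\sqrt{R^2-R'^2}.
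\end{gathered}
\end{equation}
In particular $|R'|\le R$. Also $R(t)=O(e^{-|t|})$, because $A$ and $B$ are bounded.

For a bounded measurable $w\ge0$, let $g_w=\int w(r)\,1\{g>z(r)\}\,z'(r)\,dr$. For $z_1<z_2$, the covariance of $1\{g>z_1\}$ and $1\{g>z_2\}$ is $F(z_1)(1-F(z_2))$. Therefore
\begin{equation}\label{varw}
\Var g_w=2\iint_{r<r'}w(r)w(r')\,e^{r-r'}(R+R')(r)\,(R-R')(r')\,dr\,dr'.
\end{equation}
For $w=1$ we have $g_w=g-\min g$. Integrating first in $r$ gives
\begin{equation}\label{var}
\Var g=2\int R(R-R')=2\|R\|^2.
\end{equation}
Here and in steps (4)--(6), $\|\cdot\|$ is the norm of $L^2(\mathbb R)$.

(4). {\it Splitting the covariance.} Let $g=g(X)$ and $f=f(Y)$ have mean $0$ and variance $2$. Let $z,R$ be the functions of step (3) for $g$, and let $y,S$ be those for $f$. By (\ref{var}), $\|R\|=\|S\|=1$. Put
\begin{gather*}
R_\pm(t)=R(t\pm\ell),\qquad
\Lambda(t)=\int_{t-a}^{t+a}\sqrt{R^2-R'^2}\,dr,\\
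\sigma(t)=\big(\Var g_{\omega(\cdot-t)}\big)^{1/2},\qquad
Z=\beta\phi_{ab}\Lambda+\eta_{ab}\sigma.
\end{gather*}
Fix $t$, and let $U_t=1\{f>y(t)\}$ and $u=EU_t$. We have
\[
\Cov(g,U_t)=\int\Cov\big(1\{g>z(r)\},U_t\big)\,z'(r)\,dr.
\]
Insert (\ref{split}), evaluated at $r-t$, and bound the three parts as follows.
\begin{itemize}
\item The covariance under the integral is at most $(1-u)(1-F(z(r)))$, which we use for $r>t+\ell$. It is also at most $uF(z(r))$, which we use for $r<t-\ell$. The first part is thus at most $(1-u)B(z(t+\ell))+uA(z(t-\ell))$.
\item By the definition of $\phi$ and (\ref{coords}), the second part is at most $\beta\phi_{ab}\Lambda(t)\sqrt{u(1-u)}$. It vanishes if $a=0$.
\item The third part is $\Cov(g_{\omega(\cdot-t)},U_t)$. By the definition of $\eta_Y$, it is at most $\eta_{ab}\sigma(t)\sqrt{u(1-u)}$.
\end{itemize}
Altogether,
\[
\Cov(g,U_t)\le(1-u)e^{-t-\ell}R_++u\,e^{t-\ell}R_-+\sqrt{u(1-u)}\,Z.
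\]
Multiply by $y'(t)$ and use (\ref{coords}) for $f$, whose distribution function at $y(t)$ is $1-u$. We get
\begin{align*}
\Cov(g,U_t)\,y'(t)&\le e^{-\ell}(R_++R_-)S+e^{-\ell}(R_+-R_-)S'+Z\sqrt{S^2-S'^2}\\
&\le S\Big[e^{-\ell}(R_++R_-)+\sqrt{e^{-2\ell}(R_+-R_-)^2+Z^2}\,\Big].
\end{align*}
The integral of the left side is $\Cov(g,f)=2\Corr(g,f)$. Let $D=\frac14\|R_+-R_-\|^2$, so that $\frac14\|R_++R_-\|^2=1-D$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{corrbound}
\Corr(g,f)\le e^{-\ell}\sqrt{1-D}+\sqrt{e^{-2\ell}D+\tfrac14\|Z\|^2}.
\end{equation}

(5). {\it The norms of $\Lambda$ and $\sigma$.} By Plancherel's theorem there is a probability measure $\nu$ on $\mathbb R$ such that
\[
\kappa(v):=\int R(r)R(r+v)\,dr=\int\cos(v\xi)\,d\nu(\xi),\qquad
\Xi:=\|R'\|^2=\int\xi^2d\nu\le1.
\]
Thus $\kappa$ is of class $C^2$, with $\kappa(0)=1$ and $\kappa'(0)=0$, and $D=\int\sin^2(\ell\xi)\,d\nu$. Since $\Lambda$ is a convolution with the indicator of $[-a,a]$,
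\begin{equation}\label{lambdanorm}
\tfrac12\|\Lambda\|\le a\sqrt{1-\Xi}.
\end{equation}

Put $\psi(v)=e^{-v}\kappa(v)$. Then
\[
e^{-v}\int(R+R')(r)\,(R-R')(r+v)\,dr=e^{-v}(\kappa-2\kappa'+\kappa'')(v)=\psi''(v).
\]
Take $w=\omega(\cdot-t)$ in (\ref{varw}) and integrate over $t$. The integrand is nonnegative, so we may change the order of integration. This gives $\frac12\|\sigma\|^2=\int_0^\infty\Omega(v)\psi''(v)\,dv$, where, for $v\ge0$,
\begin{align*}
\Omega(v)&=\int\omega(r)\omega(r+v)\,dr\\
&=(2\ell-v)_++\beta^2(2a-v)_+-2\beta(\ell+a-v)_++2\beta(b-v)_+.
\end{align*}
By Taylor's formula, $\int_0^\infty(j-v)_+\psi''(v)\,dv=e^{-j}\kappa(j)-1+j$ for every $j\ge0$. Hence
\[
\tfrac12\|\sigma\|^2=2W-2\beta^2(1-\kappa(b))+e^{-2\ell}\big[\kappa(2\ell)+\kappa(2a)-2\kappa(\ell+a)\big].
\]
Since $\cos(2\ell\xi)+\cos(2a\xi)=2\cos((\ell+a)\xi)\cos(b\xi)$, this says that
\begin{equation}\label{sigmanorm}
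\tfrac14\|\sigma\|^2=W-\Delta,\qquad
\Delta=\beta^2\int(1-\cos b\xi)\big(1+e^{-2a}\cos((\ell+a)\xi)\big)\,d\nu\ge0.
\end{equation}

(6). {\it Conclusion.} Let
\[
L=a\beta\phi_{ab}+cW,\qquad G=a\beta\phi_{ab}\,\Xi+c\Delta\ge0.
\]
By (\ref{tangent}), $e^{-\ell}+L=\rho_{ab}$. We use twice the inequality
\[
\big(\lambda_1\sqrt{x_1}+\lambda_2\sqrt{x_2}\big)^2\le(\lambda_1+\lambda_2)(\lambda_1x_1+\lambda_2x_2),\qquad \lambda_i,x_i\ge0.
\]
First, by (\ref{lambdanorm}) and (\ref{sigmanorm}),
\[
\tfrac14\|Z\|^2\le\Big(a\beta\phi_{ab}\sqrt{1-\Xi}+cW\sqrt{1-\Delta/W}\Big)^2\le L(L-G).
\]
Next, with $\lambda_1=e^{-\ell}$ and $\lambda_2=L$, the square of the right side of (\ref{corrbound}) is at most
\[
\rho_{ab}\Big(e^{-\ell}(1-D)+\frac{e^{-2\ell}D}{L}+L-G\Big)
=\rho_{ab}^2+\rho_{ab}\,e^{-\ell}\Big[\Big(\frac1{e^\ell L}-1\Big)D-e^\ell G\Big].
\]
We must show that the square bracket is not positive. Since $e^\ell c=2/(1-\beta^2)$,
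\[
e^\ell L=e^\ell\rho_{ab}-1=\frac{2a}{1+\beta}+b+b\coth b-1\ge\ell.
\]
It therefore suffices to prove that
\begin{equation}\label{last}
e^\ell G\ge(1-\ell)\,D/\ell.
\end{equation}
This is trivial for $\ell\ge1$, so let $\ell<1$. We have
\[
e^\ell G=\int\Big[\frac{2\beta}{1+\beta}\,a\xi^2+(\coth b-1)(1-\cos b\xi)\big(1+e^{-2a}\cos((\ell+a)\xi)\big)\Big]d\nu.
\]
The coefficients satisfy $2\beta/(1+\beta)\ge\beta\ge1-\ell$ and $\coth b-1\ge(1-b)/b$. For all real $x$,
\[
1+e^{-2a}\cos x\ge\tfrac12(1+e^{-2a})(1+\cos x)\ge(1-a)(1+\cos x).
\]
Moreover $(1-a)(1-b)\ge1-\ell$, and
\[
(1-\cos b\xi)\big(1+\cos((\ell+a)\xi)\big)=(\sin\ell\xi-\sin a\xi)^2.
\]
It follows that
\[
e^\ell G\ge(1-\ell)\int\Big[a\xi^2+\frac{(\sin\ell\xi-\sin a\xi)^2}{b}\Big]d\nu.
\]
Finally, by the Cauchy--Schwarz inequality,
\[
\sin^2\ell\xi\le\big(a|\xi|+|\sin\ell\xi-\sin a\xi|\big)^2\le\ell\Big[a\xi^2+\frac{(\sin\ell\xi-\sin a\xi)^2}{b}\Big].
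\]
This proves (\ref{last}). Hence $\Corr(g,f)\le\rho_{ab}$ for all $g$ and $f$, and so $\rho\le\rho_{ab}$. $\square$

\medskip\noindent
{\bf Proof of Theorem \ref{main}, sufficiency}:

(1). {\it Kernels.} By a kernel we mean a measurable function $N(x,y)\ge0$ on a product of two $\sigma$-finite measure spaces such that $\int N(x,y)\,dy\le1$ for all $x$ and $\int N(x,y)\,dx\le1$ for all $y$. For $g,f\in L^2$ write $N[g,f]=\iint g(x)N(x,y)f(y)\,dx\,dy$. Then $|N[g,f]|\le\|g\|\,\|f\|$.

Define the quadruple $Q(N)$ by taking suprema of $|N[g,f]|/(\|g\|\,\|f\|)$, with the same four restrictions to indicators as in $(\phi,\eta_X,\eta_Y,\rho)$. Clearly $Q(\lambda N)=\lambda Q(N)$ for $0\le\lambda\le1$. The direct sum of two kernels is the block-diagonal kernel on the disjoint unions of their spaces. Its quadruple is the coordinatewise maximum of the two quadruples. Indeed, the restrictions $g_i,f_i$ of $g,f$ to the blocks satisfy $\|g_1\|\,\|f_1\|+\|g_2\|\,\|f_2\|\le\|g\|\,\|f\|$.

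(2). {\it Every $Q(N)$ is a limit of quadruples of tables.} Fix $\varepsilon>0$. For each of the four suprema, choose an admissible pair of simple functions that attains it within $\varepsilon$. These functions are linear combinations of the indicators of finitely many disjoint sets $I_1,I_2,\dots$ in the first space and $J_1,J_2,\dots$ in the second, all of finite positive measure. Put $N_{ij}=N[1_{I_i},1_{J_j}]$. For large $T$, define a table with an additional category $0$ for each variable by
\[
p(i,j)=\frac{N_{ij}}T,\qquad p(i,0)=\frac{|I_i|-\sum_jN_{ij}}T,\qquad p(0,j)=\frac{|J_j|-\sum_iN_{ij}}T,
\]
and give the remaining probability to $(0,0)$.

In computing the coefficients of this table, we may assume that $g$ and $f$ vanish on category $0$. This is achieved by subtracting a constant or by passing to the complementary event. Regarding $g$ and $f$ as simple functions on the two spaces, we have
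\[
T\Cov(g,f)=N[g,f]-\frac1T\int g\int f,\qquad T\Var g=\|g\|^2-\frac1T\Big(\int g\Big)^2,
\]
and similarly for $\Var f$. Hence $\Corr(g,f)\to N[g,f]/(\|g\|\,\|f\|)$ as $T\to\infty$, uniformly over these $g$ and $f$. For large $T$, every coefficient of the table is within $2\varepsilon$ of the corresponding entry of $Q(N)$.

(3). {\it The kernel $N_{ab}$.} Let $N=N_{ab}$ and $r=\frac12\log(x/y)$. For fixed $x$, the measure $N\,dy$ becomes $\frac c2\omega(r)e^{-r}dr$. For fixed $y$, the measure $N\,dx$ becomes $\frac c2\omega(r)e^rdr$. By (\ref{mass}), $N$ is a kernel. It is symmetric, and we claim that
\begin{equation}\label{Qab}
\phi(N)\le\phi_{ab},\qquad\eta_X(N)=\eta_Y(N)=\eta_{ab},\qquad\rho(N)\ge\rho_{ab}.
\end{equation}

Let $I$ and $J$ have finite positive measure, with $|I|/|J|=e^{2r_0}$. On the part of $I\times J$ where $r>r_0$, drop the condition $y\in J$. On the other part, drop the condition $x\in I$. Then
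\begin{align*}
N[1_I,1_J]&\le|I|\,\frac c2\int_{r>r_0}\omega(r)e^{-r}dr+|J|\,\frac c2\int_{r\le r_0}\omega(r)e^rdr\\
&=\sqrt{|I|\,|J|}\;k(r_0)\le\sqrt{|I|\,|J|}\;\phi_{ab}.
\end{align*}
Next, by (\ref{energy}),
\begin{align*}
\int\Big(\int_JN(x,y)\,dy\Big)^2dx
&=2\int_Jdy\int N(x,y)\,dx\int_{J\cap(0,y)}N(x,y')\,dy'\\
&\le2|J|\,\frac{c^2}4\iint_{r<r'}\omega(r)\omega(r')e^{r-r'}\,dr\,dr'=|J|\,\eta_{ab}^2,
\end{align*}
with equality for $J=(0,1)$. Finally, let $f(x)=x^{-1/2}\,1\{1\le x\le V\}$. By (\ref{mass}), $\int N(x,y)f(y)\,dy=\rho_{ab}f(x)$ for $e^{2\ell}\le x\le Ve^{-2\ell}$. Hence $N[f,f]/\|f\|^2\ge\rho_{ab}(1-4\ell/\log V)$. Letting $V\to\infty$ completes the proof of (\ref{Qab}).

(4). {\it Filling the region.} Let $(\phi,\eta_X,\eta_Y,\rho)$ satisfy (\ref{first}) and (\ref{second}). If $\phi=0$, the point is the origin, which is attained under independence. Otherwise, its multiples by $\lambda\in(0,1)$ also lie in the region, because $\lambda\Phi(x,y)\le\Phi(\lambda x,\lambda y)$. It suffices to treat these multiples. So we may assume that $0<\phi<1$ and that the upper bound in (\ref{first}) is strict. We use four kernels.

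The first is the constant $\phi$ on two one-point spaces of mass one. Its quadruple is $(\phi,\phi,\phi,\phi)$.

For the second, let the first space be $(0,\infty)$ and let the other be a point of mass one. Let $\zeta(x)$ equal $1$ on $(0,\phi^2]$, $\phi/(2\sqrt x)$ on $(\phi^2,\phi^{-2}]$, and $0$ elsewhere. This function is nonincreasing, and
\[
\int_0^x\zeta=\min\{x,\phi\sqrt x,1\},\qquad\|\zeta\|^2=\phi^2(1-\log\phi).
\]
So $\zeta$ is a kernel with quadruple $(\phi,\phi,\|\zeta\|,\|\zeta\|)$. Multiply it by $\eta_Y/\|\zeta\|\le1$. The first two entries are then at most $\phi$, and the last two equal $\eta_Y$.

The third kernel is built in the same way, with the two spaces interchanged and with $\eta_X$ in place of $\eta_Y$.

For the fourth, let $\eta=\min\{\eta_X,\eta_Y\}$ and choose $(a,b)$ for $(\phi,\eta)$ by Theorem \ref{evaluate}. Then $\rho\le\rho_{ab}\le\rho(N_{ab})$. Multiply $N_{ab}$ by $\rho/\rho(N_{ab})$. By (\ref{Qab}), the first three entries are at most $\phi,\eta,\eta$, and the last equals $\rho$.

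The direct sum of the four kernels has quadruple $(\phi,\eta_X,\eta_Y,\rho)$. Step (2) completes the proof. $\square$

\medskip\noindent
{\bf Proof of Corollary \ref{curve}}:

We have $\eta_{0b}^2=\vartheta(b)$ and $\rho_{0b}=b/\sinh b$. The bound follows from (\ref{second}) and (\ref{tangent}) with $a=0$. By (\ref{Qab}), there are tables along which $\theta^*\to\vartheta(b)$ and $\rho\to\rho(N_{0b})\ge b/\sinh b$. Since the bound is continuous in $\theta^*$, the limit equals $b/\sinh b$. As $b\to\infty$, we have $\rho_{0b}^2/\vartheta(b)\sim b$ and $\log(1/\vartheta(b))\sim2b$, which gives the last assertion. $\square$

\medskip\noindent
{\bf Proof of Corollary \ref{cheeger}}:

The cases $\theta^*=0$ and $\theta^*=1$ are trivial. Otherwise write $\theta^*=\vartheta(b)$ and $x=2b$, so that $h=(\sinh x-x)/(2\sinh^2b)$. Then
\begin{align*}
&16\sinh^4b\,\Big(1-\frac{b^2}{\sinh^2b}-\frac34h^2\Big)\\
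&\qquad=4(\cosh x-1)^2-2x^2(\cosh x-1)-3(\sinh x-x)^2\\
&\qquad=\sum_{j\ge4,\ j\text{ even}}\big(2^{j-1}-2(j-2)^2\big)\frac{x^j}{j!}.
\end{align*}
The coefficients vanish for $j=4,6$ and are positive for $j\ge8$. The inequality now follows from Corollary \ref{curve}. As $b\to0$, we have $h\sim2b/3$ and $1-b^2/\sinh^2b\sim b^2/3$. The tables of Corollary \ref{curve} therefore show that $3/4$ is optimal. $\square$

\medskip\noindent
{\bf Proof of Theorem \ref{marginal}}:

(1). Fix an ordering and label the categories $1,\dots,n$ accordingly. Let $\varphi(v)=\sqrt{v(1-v)}$ and
\[
f_0(i)=\frac{\varphi(F_{i-1})-\varphi(F_i)}{F_i-F_{i-1}}.
\]
This score has mean zero, and it is increasing because $\varphi$ is concave. If $e_i$ is the standardized indicator of $\{Y>i\}$, then $E[f_0e_i]=1$ for $0<i<n$.

The quantity $p(Y=i)(1+f_0(i)^2)$ equals $1$ for $i=1$ and for $i=n$. For the other categories, put $\mu=(t_i+t_{i-1})/2$ and $\delta=(t_i-t_{i-1})/2$. From $F_i=\frac12(1+\tanh t_i)$ we obtain
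\[
f_0(i)=\frac{\sinh\mu}{\cosh\delta},\qquad
p(Y=i)=\frac{\sinh\delta\cosh\delta}{\cosh^2\delta+\sinh^2\mu},
\]
so that the quantity equals $\tanh\delta$. Summing over $i$ gives $Ef_0^2=m$.

(2). Let $f$ attain $\rho$, with mean $0$ and variance $1$. Choose an ordering in which $f$ is nondecreasing. Then $f=\sum_iw_ie_i$ with all $w_i\ge0$. By the triangle inequality,
\[
\rho=\big(\Var E[f|X]\big)^{1/2}\le\eta_Y\sum_iw_i=\eta_Y\,E[ff_0]\le\eta_Y\sqrt m.
\]

(3). For equality, take an ordering with $m=C(Y)$. Let $X=\pm1$ with $E[X|Y]=\varepsilon f_0(Y)$, for a small $\varepsilon>0$. Then $\Var X=1$ and $\rho^2=\varepsilon^2m$.

Suppose that $p(Y\in J)=u$. Since $f_0$ is increasing, $E[f_0\,1\{Y\in J\}]$ is at most the value at $1-u$ of the piecewise linear interpolant of $\varphi$ with nodes $F_0,\dots,F_n$. By concavity, this value is at most $\varphi(u)$. The same holds for the complement of $J$. Hence $\theta^{Y\in J|X}\le\varepsilon^2$, with equality for $J=\{n\}$. Thus $\theta^*=\varepsilon^2$ and $\rho^2=C(Y)\,\theta^*$. $\square$

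\medskip\noindent
{\bf Justification of Example \ref{lev}}:

Give each row the mass $\|M\|_\infty$ and each column the mass $\|M\|_1$, and put $P=\|M\|_1\|M\|_\infty$. Then $N=M/P$ is a kernel, with $\rho(N)=1/H=b/\sinh b$ and $\eta_Y(N)^2=\|M\|_\Delta^2/P$. Since $Q(N)$ is a limit of quadruples of tables, Corollary \ref{curve} gives $\eta_Y(N)^2\ge\vartheta(b)$. Dividing by $\rho(N)^2$ gives the stated bound. $\square$

\section*{REFERENCES}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bilu, Y. and Linial, N. (2006). Lifts, discrepancy and nearly optimal spectral gap. {\it Combinatorica} 26, 495--519.
\item Bollob\'as, B. and Nikiforov, V. (2004). Hermitian matrices and graphs: singular values and discrepancy. {\it Discrete Math.} 285, 17--32.
\item Bradley, R. C. (1983). Equivalent measures of dependence. {\it J. Multivariate Anal.} 13, 167--176.
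\item Bradley, R. C. (2016). A ``cousin'' of a theorem of Cs\'aki and Fischer. arXiv:1603.08964.
\item Bradley, R. C. and Bryc, W. (1985). Multilinear forms and measures of dependence between random variables. {\it J. Multivariate Anal.} 16, 335--367.
\item Bradley, R. C., Bryc, W. and Janson, S. (1987). On dominations between measures of dependence. {\it J. Multivariate Anal.} 23, 312--329.
\item Bulinskii, A. V. (1984). On measures of dependence close to the maximum correlation coefficient. {\it Soviet Math. Dokl.} 30, 249--252.
\item Goodman, L. A. and Kruskal, W. H. (1954). Measures of association for cross classifications. {\it J. Amer. Statist. Assoc.} 49, 732--764.
\item Huang, W., Shi, Y. and Wang, X. (2011). Nominal association measures for categorical data. arXiv:1109.2553. See also arXiv:1307.7841.
\item Lawler, G. F. and Sokal, A. D. (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. {\it Trans. Amer. Math. Soc.} 309, 557--580.
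\item Leinster, T. and Willerton, S. (2013). On the asymptotic magnitude of subsets of Euclidean space. {\it Geom. Dedicata} 164, 287--310.
\item Lev, V. F. (2015). Discrete norms of a matrix and the converse to the expander mixing lemma. {\it Linear Algebra Appl.} 483, 158--181.
\item Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. {\it Biometrika} 81, 27--40.
\item Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. {\it Econometrica} 55, 819--847.
\item Peyre, R. (2010). Tensorizing maximal correlations. arXiv:1004.1602.
\item Peyre, R. (2013). Sharp equivalence between $\rho$- and $\tau$-mixing coefficients. {\it Studia Math.} 216, 245--270.
\end{list}

\end{document}
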